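# Repeated testing and rebalancing of the global minimum variance portfolio in a high-dimensional setting

Claude

*Autonomous unpublished manuscript*

**Abstract.** A test for the weights of the global minimum variance portfolio (GMVP) is meant to tell an investor when to rebalance. We study what happens when the advice is followed. In every period the held portfolio is tested on $n$ new returns of $p$ assets, where $p/n\to c\in(0,1)$. After a rejection it is replaced by a shrinkage estimator that has the held portfolio as its target. The true GMVP never changes. We show that the long-run relative loss is of order $n^{-1/2}$, $n^{-1/3}$ or $1$ according as one explicit parameter is below, at or above two, and we find the constants. In the last case an investor who starts with the true GMVP loses it abruptly, at an asymptotically deterministic time. With a constant covariance matrix and the estimated optimal intensity, a 5% test ends up rejecting in 33% of all periods, and a stricter test gives a larger loss. Finally, no rule based on the current test statistic can correct losses at the detection limit of the test without also creating them.

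## I. Introduction

An investor who holds a large portfolio has to decide from time to time whether to keep it. Bodnar, Dmytriv, Parolya and Schmid (2019), cited below as BDPS, treat this decision as a test of the hypothesis that the held portfolio is the GMVP. They study the statistic of Bodnar and Schmid (2008) in high dimensions and propose a second one, the estimated shrinkage intensity of Bodnar, Parolya and Schmid (2018). The second statistic also says how far to move after a rejection.

Their results describe a single decision. In repeated use, the outcome of one test determines the null hypothesis of the next. A false alarm moves the portfolio away from the GMVP and makes further alarms more likely, and these may repair the damage or add to it. We ask where this process leads.

The closest work is that of Bodnar, Parolya and Thorsén (2023), who shrink towards the held portfolio at a fixed number of dates. Their intensities come from a recursion that presupposes an unchanged market. For disjoint samples of equal size, the limiting loss after $k$ steps is of order $1/k$. They do not re-estimate the loss of the held portfolio, which is what a test does and what allows a reaction to change. Bodnar, Parolya and Thorsén (2021, Theorem 2.2) give the limiting loss after one step, both for the above intensity and for that of Frahm and Memmel (2010). For a constant covariance matrix, this is the map $F$ in our Appendix. In these limits a zero loss stays zero. The effects studied here start from terms of order $1/n$ per period, which accumulate. Control charts for the weights (see Golosnoy and Schmid, 2007) concern the time until a signal.

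The same feedback occurs in signal processing, where the James–Stein state filter of Manton, Krishnamurthy and Poor (1998) shrinks towards a prediction made from its own previous output. That reacting to noise can harm a stable process is known from the funnel experiment of Deming (1986). Our proofs use the drift and differential equation methods of stochastic approximation (see Kushner and Yin, 2003). We are not aware of earlier results on the long-run loss, the rejection frequency or the transition described here.

Section II introduces the model and the rebalancing rules. Section III.A gives their long-run behaviour, Section III.B the path that starts from the true GMVP, and Section III.C a lower bound for arbitrary rules. Section IV compares the rules and Section V concludes. The Appendix contains the proofs.

## II. Testing and Rebalancing of Portfolio Weights

A portfolio is a vector $r\in\mathbb R^p$ with $r'\mathbf 1=1$. For a positive definite covariance matrix $\Sigma$ put
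$$\sigma^2=\frac1{\mathbf 1'\Sigma^{-1}\mathbf 1},\qquad w=\sigma^2\Sigma^{-1}\mathbf 1,\qquad Q=\Sigma^{-1}-\frac{ww'}{\sigma^2},\qquad R(r)=\frac{r'\Sigma r}{\sigma^2}-1 .$$
Thus $w$ is the GMVP and $R(r)$ is the relative loss of $r$. Let $\hat\sigma^2,\hat w,\hat Q$ be computed from the sample covariance matrix $\hat\Sigma$ of $n$ returns. A star denotes deletion of the last coordinate. Throughout, $p/n\to c\in(0,1)$ and
$$\gamma_n=\frac p{n-p}\to\gamma=\frac c{1-c},\qquad s_n=\sqrt{2\gamma_n/n}.$$

The first statistic of BDPS for the hypothesis $w=r$ is
$$T=\frac{n-p}{p-1}\,\frac{(\hat w^*-r^*)'(\hat Q^*)^{-1}(\hat w^*-r^*)}{\hat\sigma^2}.$$
For normal returns its law depends only on $\lambda=(w^*-r^*)'(Q^*)^{-1}(w^*-r^*)/\sigma^2$, and it is $F_{p-1,n-p}$ when $\lambda=0$. The second statistic is the intensity $\hat R/(\hat R+\gamma_n)$, where
$$\hat R=(1-p/n)\,r'\hat\Sigma r/\hat\sigma^2-1 .$$
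The regression form of the $F$-statistic (cf. Kempf and Memmel, 2006) shows that we need not choose between them.

**Proposition 1.** *It holds that $\lambda=R(r)$ and $\hat R=((p-1)T-p)/n$. Hence the intensity is an increasing function of $T$, and the two tests differ only in their critical values.*

We now consider independent periods $k=1,2,\dots$. Given $\Sigma_k$, period $k$ supplies $n$ independent $\mathcal N(\mu_k,\Sigma_k)$ returns. We write $\|\cdot\|_q$ for the $L^q$ norm and assume the following.

**(A1)** The matrices $\Sigma_k$ are identically distributed and have the same nonrandom GMVP $w$.

**(A2)** For a constant $K$, almost surely $R_1(r)\le KR_2(r)$ for all portfolios $r$.

**(A3)** The variable $M_n=\dfrac{\sigma_2^2}{\sigma_1^2}\dfrac{\operatorname{tr}(\Sigma_1Q_2)}{p-1}$ has mean $m_n\to m$, and $\|M_n-m_n\|_q=O(n^{-1/2})$ for every $q$.

The main example is the *constant market* of BDPS, in which $\Sigma_k=\Sigma$ is an arbitrary positive definite matrix and $m=1$. In general $m\ge1$ measures how much the covariance matrix varies between periods. For instance, let
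$$\Sigma_k=\sigma^2\mathbf 1\mathbf 1'+\Theta\operatorname{diag}(h_{k,1},\dots,h_{k,p-1})\Theta', \tag{1}$$
where $\Theta$ has rank $p-1$ and $\Theta'w=0$. If the $h_{k,i}$ are independent copies of a variable $h$ bounded away from zero and infinity, the assumptions hold with $m=E(h)E(1/h)$.

The investor starts with a nonrandom portfolio $r_0$. In period $k$ the statistic $\hat R_k$ is computed for $r=r_{k-1}$, and the new portfolio is
$$r_k=(1-a_k)r_{k-1}+a_k\hat w_k, \tag{2}$$
$$a_k=\frac{\tilde R_k}{\tilde R_k+g_n}\,\mathbb 1\{\tilde R_k>z_ns_n\},\qquad \tilde R_k=\hat R_k+b_n . \tag{3}$$
Here $b_n=O(1/n)$, $g_n\to g\in(0,\infty)$ and $0\le z_n\to z<\infty$. The indicator is a test of asymptotic level $\alpha=1-\Phi(z)$, for example the exact $F$-test. The choice $z_n=0$ gives positive-part shrinkage without a preliminary test. Two intensities are of special interest.

- The *optimal intensity* used by BDPS has $b_n=0$ and $g_n=\gamma_n$.
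- The *Frahm–Memmel intensity* $1-\frac{p-3}{n-p+2}\,(r'\hat\Sigma r/\hat\sigma^2-1)^{-1}$ has $g_n=\frac{(p-3)(n-p)}{n(n-p+2)}\to c$ and $b_n=p/n-g_n$.

Let $L(r)=E\,R_1(r)$ and $L_k=L(r_k)$. The random variable $L_k$ is the expected relative loss of the held portfolio in the coming period. In a constant market it is simply $R(r_k)$.

## III. Theory of Repeated Testing in High Dimensions

The behaviour of the process is governed by
$$\theta_n=\frac{m_n\gamma_n}{g_n}\to\theta=\frac{m\gamma}{g},\qquad \varepsilon_n=\frac{s_n}{g_n}\asymp n^{-1/2}.$$
For the optimal intensity $\theta=m$, and for the Frahm–Memmel intensity $\theta=m/(1-c)$. With $Z\sim\mathcal N(\delta,1)$ and $\phi=\Phi'$, we put
$$J(\delta)=E[Z\,\mathbb 1\{Z>z\}]=\delta\Phi(\delta-z)+\phi(\delta-z),$$
so that $J'(\delta)=\Phi(\delta-z)+z\phi(\delta-z)$.

### A. Long-Run Loss and Rejection Frequency

**Theorem 1.** *Assume (A1)–(A3), let $r_k$ follow (2) and (3), and let $L_0$ be bounded in $n$. The equation*
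$$\theta_n\frac{J'(\delta)}{\delta J(\delta)}=2-\theta_n+\varepsilon_n\delta \tag{4}$$
*has exactly one positive root $\delta_n$. With $L_n^*=s_n\delta_n$ and $\pi_n=\Phi(\delta_n-z)$, it holds as $n\to\infty$ that*
$$\sup_{k\ge n^2}E\left|\frac{L_k}{L_n^*}-1\right|\to0,\qquad \limsup_{k\to\infty}E\left|\frac1k\sum_{j=1}^k\mathbb 1\{a_j>0\}-\pi_n\right|\to0 .$$
*Moreover:*

*(i) If $\theta<2$, then $L_n^*\sim\delta_*\sqrt{2\gamma/n}$ and $\pi_n\to\Phi(\delta_*-z)>\alpha$, where $\delta_*$ is the positive root of $\theta J'(\delta)=(2-\theta)\delta J(\delta)$. This root increases strictly with $z$ and exceeds $\theta z/2$.*

*(ii) If $\theta_n=2+o(n^{-1/3})$, then $L_n^*\sim(4g\gamma/n)^{1/3}$ and $\pi_n\to1$.*

*(iii) If $\theta>2$, then $L_n^*\to m\gamma-2g>0$ and $\pi_n\to1$.*

Each single test is valid, because $r_{k-1}$ is independent of the data of period $k$. The additional rejections are correct: they detect errors that the investor's earlier trades have introduced.

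The role of the level can be understood as follows. At the loss $\delta s_n$, the standardized statistic behaves like $Z\sim\mathcal N(\delta,1)$, and a trade changes the loss by about $(s_n^2/g_n)Z(\theta Z-2\delta)$. Trades after moderate values of $Z$ help, while those after $Z>2\delta/\theta$ do harm. A stricter test discards the helpful trades first. In cases (ii) and (iii) the level has no first-order effect on the long-run loss.

### B. Starting from the True GMVP

Let $y(t)$ solve
$$y'=H(y),\qquad y(0)=0,\qquad H(y)=\theta J'(y)+(\theta-2)\,yJ(y),$$
on its maximal interval $[0,t^*)$. If $\theta\le2$, then $t^*=\infty$. If $\theta>2$, the solution explodes at
$$t^*=\int_0^\infty\frac{dy}{H(y)}<\infty .$$

**Theorem 2.** *Under the conditions of Theorem 1, let $r_0=w$.*

*(i) For every $t<t^*$, $\ \max_{k\le t/\varepsilon_n}|L_k/s_n-y(k\varepsilon_n)|\to0$ in probability.*

*(ii) If $\theta>2$, then for all $t>t^*$ and $\beta>0$,*
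$$\sup_{k\ge t/\varepsilon_n}P\big(|L_k-(m\gamma-2g)|>\beta\big)\to0 .$$

Thus, for $\theta>2$, the loss is still of order $n^{-1/2}$ after $0.99\,t^*/\varepsilon_n$ periods. After $1.01\,t^*/\varepsilon_n$ periods it has reached its final positive value.

### C. Case of an Arbitrary Rebalancing Rule

Choosing $g>m\gamma/2$ prevents the explosion but leaves a loss of order $n^{-1/2}$, which is the detection limit of the test. One may hope to remove this loss with another function of the statistic.

An investor who knew the current loss $L$ could gain about $L^2/(L+m\gamma)$ in one step. At the detection limit this is of order $1/n$. The next result covers every rule that realizes a fixed fraction of such a gain at even one portfolio.

**Theorem 3.** *Assume (A1)–(A3), and let $r_k$ follow (2) with $a_k=\psi_n(\hat R_k)$ for measurable functions $\psi_n:\mathbb R\to[0,1]$. Suppose there are $\beta>0$ and portfolios $r^{(n)}$ with $L(r^{(n)})=O(n^{-1/2})$ such that one step from $r^{(n)}$ lowers the expected loss by at least $\beta/n$. Then there is $\tau>0$ such that, for all large $n$ and every $r_0$,*
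$$\liminf_{k\to\infty}\frac1k\sum_{j<k}P\big(L_j>\tau n^{-1/2}\big)\ge\tau .$$
*For each $\alpha\in(0,1)$ and all large $n$, the long-run average rejection probability of the exact level $\alpha$ test exceeds $\alpha$ by at least a positive constant independent of $n$.*

## IV. Comparison Study

The numbers in this section are rounded evaluations of the limits in Theorem 1, not simulation results. Table I concerns the optimal intensity in a constant market. Its entries depend neither on $c$ nor on $\Sigma$.

**Table I.** Effect of the level for $\theta=1$.

| Level $\alpha$ | 50% (no test) | 10% | 5% | 1% | 0.1% |
|---|---|---|---|---|---|
| Loss in units of $s_n$ | 0.84 | 1.09 | 1.21 | 1.48 | 1.81 |
| Rejection frequency | 0.80 | 0.42 | 0.33 | 0.20 | 0.10 |

Table II compares the two intensities. The Frahm–Memmel estimator dominates the sample GMVP in every single step. Nevertheless, its repeated use is unstable as soon as $c>1/2$, with limiting loss $c(2c-1)/(1-c)$.

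**Table II.** Constant market, $\alpha=5\%$, $p=\lfloor cn\rfloor$.

| $c$ | Optimal: loss | Optimal: frequency | Frahm–Memmel: loss | Frahm–Memmel: frequency |
|---|---|---|---|---|
| 0.1 | $0.57\,n^{-1/2}$ | 0.33 | $0.65\,n^{-1/2}$ | 0.40 |
| 0.3 | $1.12\,n^{-1/2}$ | 0.33 | $1.81\,n^{-1/2}$ | 0.62 |
| 0.5 | $1.72\,n^{-1/2}$ | 0.33 | $1.26\,n^{-1/3}$ | 1 |
| 0.7 | $2.62\,n^{-1/2}$ | 0.33 | 0.93 | 1 |
| 0.9 | $5.15\,n^{-1/2}$ | 0.33 | 7.2 | 1 |

The optimal intensity becomes unstable when $m>2$, with limiting loss $(m-2)c/(1-c)$. In model (1), suppose that each volatility $\sqrt{h_{k,i}}$ takes two equally likely values with ratio $A>1$. Then $m=(A+1/A)^2/4$, and the transition occurs at $A=1+\sqrt2$. The choice $g_n=m_n\gamma_n$ restores the values of Table I.

## V. Summary

We have determined the long-run effect of acting on a test for the GMVP weights when the GMVP does not move. The loss and the trading frequency are given by the single equation (4), whose root changes its order of magnitude at $\theta=2$. Below this value, a stricter test saves trades but raises the loss. Above it, no fixed level prevents a loss of constant order. By Theorem 3, a loss of order at least $n^{-1/2}$ is unavoidable for rules that use only the current statistic and remain effective at the detection limit. The results assume conditionally normal returns and disjoint estimation windows. Overlapping windows and a moving GMVP are not covered.

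## References

Bodnar, T., Dmytriv, S., Parolya, N. and Schmid, W. (2019). Tests for the weights of the global minimum variance portfolio in a high-dimensional setting. *IEEE Trans. Signal Process.* 67. arXiv:1710.09587.

Bodnar, T., Parolya, N. and Schmid, W. (2018). Estimation of the global minimum variance portfolio in high dimensions. *European J. Oper. Res.* 266.

Bodnar, T., Parolya, N. and Thorsén, E. (2021). Is the empirical out-of-sample variance an informative risk measure for the high-dimensional portfolios? arXiv:2111.12532.

Bodnar, T., Parolya, N. and Thorsén, E. (2023). Dynamic shrinkage estimation of the high-dimensional minimum-variance portfolio. *IEEE Trans. Signal Process.* 71. arXiv:2106.02131.

Bodnar, T. and Schmid, W. (2008). A test for the weights of the global minimum variance portfolio in an elliptical model. *Metrika* 67.

Deming, W. E. (1986). *Out of the Crisis.* MIT.

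Frahm, G. and Memmel, C. (2010). Dominating estimators for minimum-variance portfolios. *J. Econometrics* 159.

Golosnoy, V. and Schmid, W. (2007). EWMA control charts for monitoring optimal portfolio weights. *Sequential Analysis* 26.

Kempf, A. and Memmel, C. (2006). Estimating the global minimum variance portfolio. *Schmalenbach Business Review* 58.

Kushner, H. J. and Yin, G. G. (2003). *Stochastic Approximation and Recursive Algorithms and Applications.* Springer.

Manton, J. H., Krishnamurthy, V. and Poor, H. V. (1998). James–Stein state filtering algorithms. *IEEE Trans. Signal Process.* 46.

Okhrin, Y. and Schmid, W. (2006). Distributional properties of portfolio weights. *J. Econometrics* 134.

Prékopa, A. (1973). On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)* 34.

## Appendix

The letters $C$ and $\kappa$ denote positive constants that may change from line to line and do not depend on $n$, $k$ or the current portfolio. Inequalities are claimed for large $n$. A quantity is *negligible* if it is $O(n^{-A})$ for every $A$. We put $d=p-1$, $\nu=n-p$, $\varepsilon=\varepsilon_n$ and $\eta=n^{-2/5}$.

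*Proof of Proposition 1.* Let the columns of $U$ be a basis of $\mathbf 1^\perp$. Then $Q=U(U'\Sigma U)^{-1}U'$, since both sides annihilate $\mathbf 1$ and map $\Sigma U$ to $U$. Take the basis whose first $d$ rows form the identity matrix. Then $Q^*=(U'\Sigma U)^{-1}$ and $r-w=U(r^*-w^*)$. Since $\Sigma w=\sigma^2\mathbf 1$,
$$\lambda=(r-w)'\Sigma(r-w)/\sigma^2=R(r).$$
The same computation for $\hat\Sigma$ gives $T=(\nu/d)(r'\hat\Sigma r/\hat\sigma^2-1)$, which yields the formula for $\hat R$. Monotonicity follows from $\hat R\ge-p/n>-\gamma_n$. ∎

Put $\Gamma_k=U'\Sigma_kU/\sigma_k^2$. By (A2), $\Gamma_1\le K\Gamma_2$. Hence $\Gamma_k$ is integrable, and we now choose the basis $U$ so that $E\Gamma_k=I$. Averaging the inequality over either matrix gives $K^{-1}I\le\Gamma_k\le KI$. Also $M_n=\operatorname{tr}(\Gamma_1\Gamma_2^{-1})/d$.

Write $r_k=w+Ue_k$ and $\hat w_k=w+U\xi_k$. Then $L_k=|e_k|^2$, and $(e_k)$ is a Markov chain with steps
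$$e_+=(1-a)e+a\xi .$$
In statements about one step, $e$ is fixed and $R=e'\Gamma e$ is its loss in the current period.

We use two known representations, both conditional on the covariance matrix. The first is the $t$-law of Okhrin and Schmid (2006). The second is the representation of $T$ in the appendix of BDPS, combined with Proposition 1:
$$\xi\overset d=\frac{\Gamma^{-1/2}\zeta}{\sqrt{\chi_0}},\qquad \hat R\overset d=\frac\nu n\,\frac{(\sqrt{R\chi_1}+\zeta_0)^2+\chi_2}{\chi_3}-\frac pn . \tag{5}$$
Here $\zeta\sim\mathcal N(0,I_d)$ and $\zeta_0\sim\mathcal N(0,1)$. The variables $\chi_0,\dots,\chi_3$ are chi-square with $\nu+1$, $n-1$, $p-2$ and $\nu$ degrees of freedom. Within each formula the variables are independent. The joint law of $\xi$ and $\hat R$ will not be needed.

For an independent copy $\tilde\Gamma$ of $\Gamma$, define
$$N(e,\tilde e)=\|e'(\tilde\Gamma-I)\tilde e\|_{60},\qquad N(e)=N(e,e)\le K|e|^2,$$
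where the norm is taken over $\tilde\Gamma$ only. In a constant market $N=0$.

**Lemma 1.** *Let $q\ge1$.*

*(a) Given $R$, and uniformly for bounded $R$, it holds that $\|\tilde R-R\|_q=O(\varepsilon)$ and $E\tilde R=R+O(\varepsilon^2)$. If $R\to0$, then $(\tilde R-R)/s_n$ converges to $\mathcal N(0,1)$ with all moments. The law of $\tilde R$ increases stochastically with $R$.*

*(b) It holds that $E\xi=0$, $E|\xi|^2=m_n\gamma_n+O(\varepsilon^2)$, and*
$$\|e'\xi\|_q+\|N(e,\xi)\|_q\le C\varepsilon|e|,\qquad \big\||\xi|^2-m_n\gamma_n\big\|_q+\|N(\xi)\|_q\le C\varepsilon .$$

*Proof of Lemma 1.* (a) By (5), $\tilde R-R$ is distributed as
$$\left[\frac{\nu(\zeta_0^2+\chi_2)}{n\chi_3}-\frac pn+b_n\right]+\left[R\Big(\frac{\nu\chi_1}{n\chi_3}-1\Big)+\frac{2\nu\zeta_0\sqrt{R\chi_1}}{n\chi_3}\right].$$
Both $\chi^2_j/j$ and its reciprocal have mean $1+O(1/j)$ and are within $O(j^{-1/2})$ of one in $L^q$. So both brackets have mean $O(1/n)$, and their norms are $O(\varepsilon)$ and $O(\varepsilon\sqrt R)$. The first is asymptotically normal with variance $c^2(2/d+2/\nu)\sim s_n^2$. Monotonicity is that of the noncentral chi-square law.

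(b) The means follow from (5) and $E\operatorname{tr}\Gamma^{-1}=dm_n$. Given $\Gamma$ and $\tilde\Gamma$, both $e'\xi$ and $e'(\tilde\Gamma-I)\xi$ are centred normal variables with variance at most $C|e|^2$, divided by $\sqrt{\chi_0}$.

Next, $\xi'\tilde\Gamma\xi=\zeta'A\zeta/\chi_0$, where $A$ has norm at most $K^2$ and $\operatorname{tr}A/d$ is distributed as $M_n$. Since $\|\zeta'A\zeta-\operatorname{tr}A\|_q\le C\sqrt n$, (A3) gives $\|\xi'\tilde\Gamma\xi-m_n\gamma_n\|_q\le C\varepsilon$. Averaging over $\tilde\Gamma$ gives the same bound for $|\xi|^2$, and so $\|\xi'(\tilde\Gamma-I)\xi\|_q\le C\varepsilon$. The bounds for $N$ follow from Jensen's inequality with $q\ge60$. ∎

Let $\rho=\sqrt{m\gamma}/2$. We call a period *good* if
$$|e'\xi|\le\eta|e|,\qquad N(e,\xi)\le\eta|e|,\qquad N(\xi)\le\eta,\qquad \tfrac32\rho\le|\xi|\le3\rho .$$
By Lemma 1, this fails with negligible probability, uniformly in $e$. In a good period, for every $a\in[0,1]$,
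$$|e_+|\ge(1-a)|e|-a\eta,\qquad |e_+|\ge\rho a,\qquad |e_+|\ge\min(|e|/4,\rho/2). \tag{6}$$
The first two bounds follow by projecting on $e$ and on its orthogonal complement. They imply the third, on separating the cases $a<1/2$ and $a\ge1/2$.

With $B=2+1/\rho$, define
$$Y(e)=N(e)-B\eta(|e|+\eta),\qquad \mathcal E=\{e:\ |e|\le4\rho,\ Y(e)\le\eta^2\}.$$
On $\mathcal E$ the loss $R$ is close to $|e|^2$, which will make the problem one-dimensional.

**Lemma 2.** *The set $\mathcal E$ contains $0$, and a good period does not lead out of it. Under the conditions of Theorem 1, $\sup_kE|e_k|^q=O(\sqrt n)$ for every $q\ge1$, and $\sup_{k\ge n}P(e_k\notin\mathcal E)$ is negligible.*

*Proof of Lemma 2.* In a good period $|e_+|-3\rho\le(1-a)(|e|-3\rho)$. The triangle inequality and (6) give
$$\begin{aligned}N(e_+)&\le(1-a)^2N(e)+2a(1-a)\eta|e|+a^2\eta\\&\le(1-a)^2Y(e)+[(1-a)B+2a]\,\eta\,(|e_+|+a\eta)+(1-a)B\eta^2+a\eta|e_+|/\rho\\&\le(1-a)^2Y(e)+B\eta(|e_+|+\eta).\end{aligned}$$
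So $Y(e_+)\le(1-a)^2Y(e)$, which proves the first claim.

By Lemma 1(a), $Ea\ge\kappa\varepsilon$ when $R=0$, and hence for every $e$ by monotonicity. Convexity gives $E|e_+|^q\le(1-\kappa\varepsilon)|e|^q+C$, and the moment bound follows.

Finally, let $\Pi=\prod_{j=k-n+1}^k(1-a_j)$. Then $E(\Pi\mid e_{k-n})\le(1-\kappa\varepsilon)^n$, so $E[\Pi(1+|e_{k-n}|^2)]$ is negligible. If these $n$ periods are good, then
$$|e_k|\le3\rho+\Pi|e_{k-n}|,\qquad Y(e_k)\le K\Pi|e_{k-n}|^2 .$$
Markov's inequality completes the proof. ∎

For $e\in\mathcal E$ we use the notation
$$x=|e|^2/g_n,\quad \delta=x/\varepsilon,\quad u=x+\varepsilon,\quad v=\varepsilon+\eta\sqrt x,\quad \omega=\varepsilon^2+x^3 ,$$
and we write $x_+=|e_+|^2/g_n$ and $x_k=L_k/g_n$. Here $x\le C$. Since $\omega\ge\varepsilon^{4/3}x$, we have $\eta^2x\le Cn^{-2/15}\omega$. Consequently,
$$v\le C\min(u,\eta),\qquad v^2\le C\omega,\qquad uv^2\le Cn^{-2/15}\omega,\qquad N(e)^2=o(\omega). \tag{7}$$
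Define
$$F_n(x)=\frac{x+\theta_nx^2}{(1+x)^2}=x+\frac{x^2(\theta_n-2-x)}{(1+x)^2},\qquad D(x)=\varepsilon^2\,\frac{\theta_nJ'(\delta)+(\theta_n-2-x)\,\delta J(\delta)}{(1+x)^2},$$
and let $F$ be $F_n$ with $\theta$ in place of $\theta_n$.

**Lemma 3.** *Under rule (3), uniformly in $e\in\mathcal E$,*
$$\|x_+-F_n(x)\|_{30}\le Cuv,\qquad Ex_+-x=D(x)+o(\omega),\qquad P(a>0)=\Phi(\delta-z)+o(1).$$
*In particular, $\|x_+-x\|_{30}\le Cu^2$.*

*Proof of Lemma 3.* Put $\hat x=\tilde R/g_n$, $\Xi=\hat x-x$ and $a_0=x/(1+x)$. Lemma 1(a) and the definition of $\mathcal E$ give $\|\Xi\|_{60}\le Cv$ and $E\Xi=O(\varepsilon^2)$. Whether or not the test rejects, $|a-a_0|\le|\Xi|+z_n\varepsilon$. So $\|a-a_0\|_{60}\le Cv$ and $\|a\|_{60}\le Cu$.

With $f(a)=(1-a)^2x+\theta_na^2$ we have
$$x_+=f(a)+2a(1-a)\,e'\xi/g_n+a^2\big(|\xi|^2/g_n-\theta_n\big). \tag{8}$$
Here $f(a_0)=F_n(x)$ and $|f(a)-f(a_0)|\le C(x+a)|a-a_0|$. Hölder's inequality and Lemma 1(b) give the first claim.

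If $a$ is replaced by $a_0$, the last two terms of (8) have means $0$ and $O(x^2\varepsilon^2)$. The replacement changes these means by at most $C\varepsilon v\sqrt u$. By (7), both terms therefore have mean $o(\omega)$.

It remains to evaluate $Ef(a)$ and $P(a>0)$. To prove uniformity, it suffices to consider sequences of states along which $x$ converges and $\delta$ converges in $[0,\infty]$.

*Case 1: $\delta\to\delta_\infty<\infty$.* Then $\omega\sim\varepsilon^2$, $N(e)=o(\varepsilon)$ and $R\le K|e|^2\to0$. By Lemma 1(a), $\hat x/\varepsilon$ converges in law to $Z\sim\mathcal N(\delta_\infty,1)$. This gives the rejection probability. Also $a/\varepsilon$ converges in law to $Z\mathbb 1\{Z>z\}$ and is bounded in $L^{60}$. Now
$$f(a)-x=(\theta_n+x)a^2-2xa,\qquad E[Z^2\mathbb 1\{Z>z\}]=J'(\delta_\infty)+\delta_\infty J(\delta_\infty).$$
Hence $(Ef(a)-x)/\varepsilon^2\to H(\delta_\infty)$, which is also the limit of $D(x)/\varepsilon^2$.

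*Case 2: $\delta\to\infty$.* Then $v/x\to0$. Acceptance requires $|\Xi|\ge x/2$, so $P(a>0)\to1$. Let $f_1(t)=(x+\theta_nt^2)/(1+t)^2$. It satisfies $f_1(x)=F_n(x)$, $f_1'(x)=O(x)$ and $|f_1''(t)-2\theta_n|\le C(x+t)$ for $t\ge0$. We claim that
$$\big|f(a)-F_n(x)-f_1'(x)\Xi-\theta_n\Xi^2\big|\le C\big(x\Xi^2+|\Xi|^3/x\big).$$
On rejection $f(a)=f_1(\hat x)$, and this is Taylor's formula. On acceptance $f(a)=x$ and $|\Xi|\ge x/2$, so the left side is at most $C\Xi^2\le C|\Xi|^3/x$.

By (7) and $v/x\to0$, the right side has mean $o(\omega)$, and $f_1'(x)E\Xi=o(\omega)$. Furthermore $E\Xi^2=\varepsilon^2+o(\omega)$. This follows from Lemma 1(a) and (7) if $x\to0$. Otherwise both $E\Xi^2$ and $\varepsilon^2$ are $o(\omega)$. Thus
$$Ef(a)-x=F_n(x)-x+\theta_n\varepsilon^2+o(\omega).$$
This equals $D(x)+o(\omega)$, because $J'(\delta)\to1$, $\delta J(\delta)-\delta^2\to0$ and $x\varepsilon^2=o(\omega)$. ∎

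**Lemma 4.** *Equation (4) has a unique positive root $\delta_n$. The point $x^*=\varepsilon\delta_n$ satisfies $x^*\ge\kappa\varepsilon$ and $x^*\to\max(\theta-2,0)$. For bounded $x\ge0$ with $x\ne x^*$,*
$$\frac{D(x)}{x^*-x}\ge\kappa\Lambda(x),\qquad\text{where}\quad\Lambda(x)=x^2+\varepsilon^2/x^* .$$

*Proof of Lemma 4.* The function $J$ is the convolution of the log-concave functions $\phi$ and $t\mathbb 1\{t>z\}$, so it is log-concave (Prékopa, 1973). Hence $\ell=J'/J$ is positive and nonincreasing, and
$$G(x)=\theta_n\ell(\delta)/\delta+\theta_n-2-x$$
decreases strictly from $+\infty$ to $-\infty$. Its zero is $x^*$, and $\delta_n\ge\kappa$ because $\ell\ge\ell(1)$ on $[0,1]$.

The difference $x^*-(\theta_n-2)=\theta_n\ell(\delta_n)/\delta_n$ is positive. It tends to zero along every subsequence on which $x^*$ stays away from zero. This gives the limit of $x^*$.

On either side of $x^*$, the monotonicity of $\ell$ gives
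$$\frac{G(x)-G(x^*)}{x^*-x}\ge1+\frac{\theta_n\ell(\delta)}{\delta x^*}.$$
Multiply by $D/G=\varepsilon^2\delta J(\delta)/(1+x)^2$, and use $J'(\delta)\ge\Phi(-z)$ and $J(\delta)\ge\delta\Phi(-z)$. The case $x=0$ follows by continuity. ∎

*Proof of Theorem 1.* Note that $\kappa/n\le\Lambda\le C$ and $\omega\le(x+x^*)\Lambda$ on $\mathcal E$. Fix $\beta\in(0,1)$, and put
$$W(x)=\max(|x-x^*|-\beta x^*,0),\qquad \bar x=Ex_+ .$$

*Step 1: the mean moves towards $x^*$.* If $|x-x^*|\ge\beta x^*/2$, then $\omega\le(1+4/\beta)\Lambda|x-x^*|$. Lemmas 3 and 4 give
$$(\bar x-x)/(x^*-x)\ge\kappa\Lambda . \tag{9}$$

Next we show that, uniformly on $\mathcal E$, the point $\bar x$ is within $o(x^*)$ of the segment joining $x$ and $x^*$. Consider a sequence with $x\to x_\infty$.

- Let $x_\infty=0$. Then $|\bar x-x|\le Cu^2=o(x+x^*)$, which suffices when $x\le2x^*$. When $x>2x^*$, this bound and (9) give $x/2\le\bar x\le x$.
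- Let $x_\infty>0$ and $\theta\le2$. Then $\bar x\to F(x_\infty)\in(0,x_\infty)$ and $x^*\to0$, so $\bar x$ is eventually in the segment.
- Let $x_\infty>0$ and $\theta>2$. Then $F'(x)=(1+(2\theta-1)x)/(1+x)^3>0$, and $F(x)-x$ has the sign of $\theta-2-x$. So the limit $F(x_\infty)$ of $\bar x$ lies between $x_\infty$ and $\theta-2=\lim x^*>0$.

If $|x-x^*|<\beta x^*/2$, this shows that $W(\bar x)=0$. Otherwise we combine it with (9). In both cases,
$$W(\bar x)\le(1-\kappa\Lambda)W(x).$$

*Step 2: the noise is small.* The function $W^{30}$ has the continuous second derivative $870\,W^{28}$. Taylor's formula at $\bar x$ and Lemma 3 give
$$EW(x_+)^{30}\le(1-\kappa\Lambda)W(x)^{30}+CW(x)^{28}(uv)^2+C(uv)^{30}.$$
By (7), $(uv)^2\le Cn^{-2/15}\Lambda\,(W(x)+x^*)^2$. By Young's inequality, the last two terms are therefore at most $\frac\kappa2\Lambda W(x)^{30}+C(n^{-1/15}x^*)^{30}$. Hence, on $\mathcal E$,
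$$EW(x_+)^{30}\le(1-\kappa/n)W(x)^{30}+Cn^{-2}(x^*)^{30}.$$

*Step 3: iteration.* Let $V_k=E(W(x_k)/x^*)^{30}$. By Lemma 2, $V_k$ is bounded by a fixed power of $n$. By the same lemma and the Cauchy–Schwarz inequality, the event $e_k\notin\mathcal E$ contributes negligibly to $V_{k+1}$ for $k\ge n$. Thus
$$V_{k+1}\le(1-\kappa/n)V_k+Cn^{-2}\qquad(k\ge n),$$
and $\sup_{k\ge n^2}V_k=O(1/n)$. Since $L_k/L_n^*=x_k/x^*$ and $\beta$ is arbitrary, the first assertion follows.

By Lemma 3, the conditional rejection probability in period $k+1$ then differs from $\pi_n$ by $o(1)$ in mean, uniformly in $k\ge n^2$. The rejection indicators minus their conditional means are bounded martingale differences, so their averages tend to zero in $L^2$. This proves the second assertion.

*Step 4: the three regimes.* Part (iii) follows from Lemma 4. If $\theta\le2$, then $x^*\to0$, and (4) gives $\ell(\delta_n)/\delta_n\to(2-\theta)/\theta$.

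For $\theta<2$ this implies $\delta_n\to\delta_*$, where $\delta_*+\ell(\delta_*)=2\delta_*/\theta$. The quantity $\delta+\ell(\delta)$ is the mean of the density proportional to $t\phi(t-\delta)\mathbb 1\{t>z\}$. It exceeds $z$ and increases strictly with $z$. Since $\ell(\delta)/\delta$ decreases in $\delta$, part (i) follows.

In part (ii), $\delta_n\to\infty$ and $\delta_n\ell(\delta_n)\to1$. With $t_n=x^*\varepsilon^{-2/3}$, equation (4) becomes $2+o(1)=t_n^2(t_n+o(1))$. Hence $t_n^3\to2$ and $L_n^*=g_nx^*\sim(2gs_n^2)^{1/3}$. ∎

*Proof of Theorem 2.* With probability tending to one, the first $n^2$ periods are good, and the chain stays in $\mathcal E$ during them.

(i) Fix $A>y(t)+1$. Stop $y_k=x_k/\varepsilon=L_k/s_n$ when it exceeds $A$ or when $e_k$ leaves $\mathcal E$. By Lemma 3, its increments until then have conditional mean $\varepsilon(H(y_k)+o(1))$ and conditional variance $O(\varepsilon^2)$. By Doob's inequality, the martingale part is uniformly $O_P(\sqrt\varepsilon)$ over $t/\varepsilon$ steps. Since $H$ is Lipschitz on $[0,A]$, the discrete Gronwall inequality proves the claim up to and including the stopping time. As $y$ is increasing, the probability of exceeding $A$ tends to zero.

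(ii) For $e\in\mathcal E$ with $x\le(\theta-2)/2$, we have $D(x)\ge\kappa u^2$ and $\omega\le Cu^2$. Hence $Ex_+-x\ge\kappa u^2$. With $u_+=x_++\varepsilon$,
$$\frac1{u_+}-\frac1u=-\frac{x_+-x}{u^2}+\frac{(x_+-x)^2}{u^2u_+}.$$
Always $u_+\ge\varepsilon$, and in a good period $u_+\ge u/64$ by (6). By Lemma 3, the last term has mean at most $Cu+o(1)$. So there is a constant $x_\circ\in(0,(\theta-2)/2)$ such that $E(1/u_+)-1/u\le-\kappa$ whenever $x\le x_\circ$.

By optional stopping, the mean time needed to exceed $x_\circ$ or to leave $\mathcal E$, starting from $x\ge A\varepsilon$, is at most $C/(A\varepsilon)$. For any $A$, choose $t_1<t^*$ with $y(t_1)>A$ and apply (i). The probability that $x_\circ$ has not been exceeded by time $(t^*+t)/(2\varepsilon)$ is then at most $C/(A(t-t^*))+o(1)$. As $A$ is arbitrary, this probability tends to zero.

On $\mathcal E$, Lemma 3 gives $P(|x_+-F_n(x)|>n^{-1/5})\le Cn^{-6}$. Hence
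$$\max_{k<n^2}|x_{k+1}-F(x_k)|\to0\quad\text{in probability.}$$
The iterates of $F$ converge to $\theta-2$ uniformly on $[x_\circ,C]$. So for every $\beta_1\in(0,(\theta-2)/2)$ there is a fixed $j$ with the following property. With probability tending to one, $x_k\ge x_\circ$ implies $|x_{k+i}-(\theta-2)|<\beta_1$ whenever $j\le i\le2j$ and $k+i\le n^2$. By induction, this bound holds at all times from $t/\varepsilon$ to $n^2$. Theorem 1 covers the later times. ∎

*Proof of Theorem 3.* Write $L=|e|^2$ and $L_+=|e_+|^2$. In a good period, $L_+-L\ge\rho^2a^2-2a(L+\eta\sqrt L)$. For fixed $A>0$, large $n$ and $L\le An^{-1/2}$, this gives
$$L_+-L\ \ge\ \rho^2a^2-4Aan^{-1/2}\ \ge\ \frac{\rho^2a^2}2-\frac{8A^2}{\rho^2n}. \tag{10}$$
The gain in a step from $r^{(n)}$ is therefore at most $C\min(an^{-1/2},1/n)$ in a good period, and it is always at most $L$. Since its mean is at least $\beta/n$, there is $\beta_1>0$ such that the event $S=\{\psi_n(\hat R)>\beta_1n^{-1/2}\}$ has probability at least $\beta_1$ in this step.

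Let $P_R$ be the law of $\hat R$ given $R$. The numerator in (5) is distributed as $|X+\zeta|^2$, where $X$ is spherically symmetric in $\mathbb R^d$, independent of $\zeta$, and $|X|^2=R\chi_1$. Conditioning on $\chi_1\le2n$ changes $P_R$ by $o(1)$ in total variation. After this conditioning, the likelihood ratio of $X+\zeta$ with respect to $\zeta$ has second moment
$$E\exp(X'\tilde X)\le\exp(2n^2R^2/d).$$
Here $\tilde X$ is an independent copy of $X$, and we used that a coordinate of a uniform unit vector has moment generating function at most $\exp(t^2/(2d))$. For $R\le An^{-1/2}$, the Cauchy–Schwarz inequality now gives
$$P_R(S)\le \exp(CA^2)P_0(S)^{1/2}+o(1),\qquad |P_R(S)-P_0(S)|\le(\exp(CA^2)-1)^{1/2}+o(1).$$
Recall that $R\le KL$. The first inequality, applied at $r^{(n)}$, gives $P_0(S)\ge2\beta_2$ for some $\beta_2>0$. For small $\tau$, the second then shows that $S$ has probability at least $\beta_2$ from every state with $L\le\tau n^{-1/2}$.

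Consider $\varphi(L)=\min(L,2\tau n^{-1/2})$. Periods that are not good contribute negligibly to its mean increment. If $L\le\tau n^{-1/2}$, then (10) gives
$$E\varphi(L_+)-\varphi(L)\ge\frac1n\Big(\frac{\rho^2\beta_1^2\beta_2}2-\frac{8\tau^2}{\rho^2}-o(1)\Big)\ge\frac{\kappa_1}n$$
for some $\kappa_1>0$, once $\tau$ is small enough.

From any other state the mean increment is at least $-C_1/n$ for a constant $C_1$. For $L\le32\tau n^{-1/2}$ this follows from (10). For larger $L$, (6) shows that a good period leaves $\varphi$ unchanged. Summing the increments of the bounded function $\varphi$, we obtain
$$\liminf_{k\to\infty}\frac1k\sum_{j<k}P\big(L_j>\tau n^{-1/2}\big)\ge\frac{\kappa_1}{\kappa_1+C_1}.$$
Decreasing $\tau$ if necessary proves the first claim.

Finally, $R\ge L/K$. By Lemma 1(a), the conditional rejection probability of the exact test is always at least $\alpha$. When $L>\tau n^{-1/2}$, it is at least
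$$\Phi\Big(\Phi^{-1}(\alpha)+\frac{\tau}{K\sqrt{2\gamma}}\Big)-o(1).$$
This proves the second claim. ∎
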